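\documentclass[11pt, notitlepage]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\opt}{\textnormal{opt}}
\newcommand{\edim}{\textnormal{edim}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Polynomial mistake bounds for sigmoid networks of any depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the outputs of an unknown sigmoid network with $p$ real parameters and $k$ neurons can be predicted exactly, on any adversarial sequence of inputs, with $O(p^3k^2)$ mistakes. There is no assumption on the depth, the size of the weights, or the size of the inputs, and each corrupted output costs at most five more mistakes. The same bound holds for tanh, softplus, SiLU, and GELU networks, and a polynomial bound holds for transformers built from these functions. We also show that $\Omega(pk)$ mistakes can be necessary, and that there is no finite bound for softsign, ELU, or sine networks.
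\end{abstract}

\section{Introduction}

A deployed neural network often reveals real-valued outputs, such as scores or class probabilities, while its weights stay hidden. Consider an observer who knows the architecture, has no control over the inputs, and tries to announce each output before it appears. If the observer can only be wrong a bounded number of times, then the network cannot stay unpredictable, no matter how carefully its inputs are chosen.

In this paper we ask whether such a bound exists for multilayer networks with the standard smooth activation functions, and whether it is polynomial in the size of the network. We answer both questions affirmatively.

\subsection{The mistake-bound model}

We work in the model of Angluin \cite{angluin} and Littlestone \cite{littlestone}. Let $F$ be a family of functions from $X$ to $Y$. In each round an adversary presents some $x \in X$, a deterministic learner guesses an element of $Y$, and the adversary reveals some $y \in Y$. The round is a \emph{mistake} if the guess differs from $y$. There must be a function $f \in F$ such that $y = f(x)$ in all but at most $\eta$ rounds, and we call the exceptional rounds \emph{lies}.

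\begin{definition}
Let $\opt(F,\eta)$ be the least number of mistakes that a learner can guarantee over any number of rounds, when the adversary may lie $\eta$ times. Let $\opt(F) = \opt(F,0)$.
\end{definition}

The number $\opt(F)$ is the multiclass Littlestone dimension of $F$ \cite{dsbs, littlestone}. For us $Y = \R^m$, so a guess counts as correct only when it is exact.

\subsection{Online learning of neural networks}

A \emph{network} with activation function $\sigma$ is given by a directed acyclic graph. Each of its $k$ neurons applies $\sigma$ to an affine combination of the input coordinates and earlier neurons that feed into it. Each output coordinate is an affine combination of the same kind. The $p$ weights and biases range over all of $\R$, and we identify the network with the resulting family of functions. A \emph{sigmoid network} has $\sigma(z) = 1/(1+e^{-z})$.

The known guarantees for online learning of multilayer networks depend on a scale. Rakhlin, Sridharan, and Tewari \cite{rst} bounded the regret in terms of the norms of the weights. Daniely, Mehalel, and Mossel \cite{dmm} bounded the number of mistakes for sign networks in terms of a margin. Doron-Arad, Mehalel, and Mossel \cite{damm} bounded the cumulative squared loss for families with a bounded Lipschitz parameterization.

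For exact prediction, Geneson, Li, and Tang \cite{glt} showed that a single neuron with $n$ inputs and an invertible activation function has mistake bound $n+1$. They also showed that the mistake bound is infinite for one hidden layer of four ReLU or leaky ReLU neurons. By \cite{damm}, it is infinite already for two ReLU neurons with weights in $[-1,1]$. These results leave open the case of smooth activation functions. To our knowledge, no mistake bound has been given for sigmoid networks, even with one hidden layer.

\subsection{Sigmoid networks in other models}

The corresponding question for random examples was settled in two steps. Macintyre and Sontag \cite{ms} proved that sigmoid networks have finite VC dimension. Karpinski and Macintyre \cite{km} then proved the polynomial bound $O(p^2k^2)$, using a theorem of Khovanskii \cite{khovanskii}. Koiran and Sontag \cite{ks} constructed networks with VC dimension $\Omega(p^2)$. The upper bounds count sign patterns on a fixed set of inputs. Such counts are also polynomial for ReLU networks, so they cannot imply a mistake bound.

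Sontag \cite{sontag} showed that $2p+1$ \emph{generic} inputs determine a member of an analytic family with $p$ parameters. An adversary need not use generic inputs, and we will see that it can force quadratically many mistakes. There are also qualitative results which say that descending chains of zero sets of tame analytic functions must stop, going back to Tougeron \cite{tougeron}. Arguments of this kind give a finite mistake bound, as we record in Theorem~\ref{thm:finite}, but they give no useful estimate of its size. The main work of this paper is to make the bound polynomial.

\subsection{Model of computation}

Our upper bound depends only on how the output is computed from the parameters.

\begin{definition}\label{def:format}
Let $p,q,D$ be positive integers, and let $F = \{f_\theta : \theta \in \R^p\}$ be a family of functions from a set $X$ to $\R^m$. We say that $F$ has \emph{format} $(p,q,D)$ if for every $x \in X$ there are functions $g_1, \dots, g_q : \R^p \to \R$, called \emph{gates}, with the following properties.
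\begin{enumerate}
\item Each $g_j$ is one of $1/w$, $e^w$, $\ln w$, or $\erf w$, where the argument $w$ is a real polynomial of degree at most $D$ in $\theta, g_1, \dots, g_{j-1}$. For all $\theta \in \R^p$, the arguments of reciprocals are nonzero and the arguments of logarithms are positive.
\item Each coordinate of $f_\theta(x)$ is a real polynomial of degree at most $D$ in $\theta, g_1, \dots, g_q$.
\end{enumerate}
\end{definition}

Here $\erf w = \frac{2}{\sqrt{\pi}} \int_0^w e^{-t^2}\,dt$. The gates and the polynomials may depend on $x$ in an arbitrary way.

\subsection{Our results}

In Section~\ref{s:basic}, we give a weighted voting algorithm whose voters are pieces of the parameter space. It succeeds whenever each new equation breaks a piece into a bounded number of pieces of smaller dimension. In Section~\ref{s:count}, we bound the number of pieces and obtain our main result: every family $F$ with format $(p,q,D)$ satisfies
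\[\opt(F,\eta) \le O(p^3q^2 + p^2 q \log D) + 5\eta.\]

In Section~\ref{s:networks}, we deduce the bound $O(p^3k^2) + 5\eta$ for sigmoid, tanh, softplus, SiLU, and GELU networks of any depth, and a polynomial bound for transformers. We construct sigmoid networks that require $\Omega(pk)$ mistakes. We also show that the mistake bound is infinite for softsign, ELU, and sine networks. Thus it is not enough for the activation function to be bounded, increasing, and continuously differentiable, and it is not enough for it to be analytic.

In Section~\ref{s:eluder}, we show that the exact eluder dimension of a sigmoid network is at most $2^{O(p^3k^2)}$ and can be $2^{\Omega(p)}$. Section~\ref{s:conclusion} lists some problems that remain.

\section{Basic results about splitting systems}\label{s:basic}

A \emph{finite restriction} of $F$ is a family obtained by keeping finitely many of its functions and finitely many of its inputs. We first note that it is enough to learn these. The proof is Littlestone's argument \cite{littlestone}, with lies included as in \cite{fhmm}.

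\begin{lem}\label{lem:restriction}
If $\opt(F_0,\eta) \le M$ for every finite restriction $F_0$ of $F$, then $\opt(F,\eta) \le M$.
\end{lem}

\begin{proof}
Call a sequence of pairs $(x,y)$ \emph{legal} if some $f \in F$ disagrees with at most $\eta$ of its terms. Consider complete binary trees in which each internal node is labeled by an input and its two outgoing edges are labeled by distinct outputs. For a legal sequence $H$, let $r(H)$ be the greatest depth of such a tree in which every branch is legal when appended to $H$.

A tree of depth $d$ for the empty sequence lets the adversary force $d$ mistakes, and it uses only finitely many inputs and functions. Hence $r(H) \le r(\emptyset) \le M$. Given $H$ and $x$, there is at most one $y$ such that appending $(x,y)$ keeps the sequence legal and leaves $r$ unchanged, since two such values would give a deeper tree for $H$. The learner guesses this $y$ if it exists. Then $r$ never increases, and it decreases at every mistake.
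\end{proof}

Next we describe the structure that our learner uses.

\begin{definition}
Let $F = \{f_\theta : \theta \in \Theta\}$. A \emph{$(p,B)$-splitting system} for $F$ is a collection of \emph{pieces}. Each piece $c$ has a level in $\{0,\dots,p\}$ and a nonempty set $\Theta_c \subseteq \Theta$, and there is a root piece with level $0$ and set $\Theta$. For every piece $c$ and input $x$, we require that one of the following holds.
\begin{enumerate}
\item The value $f_\theta(x)$ is the same for all $\theta \in \Theta_c$.
\item The level of $c$ is less than $p$, and for every $y$ there are at most $B$ pieces of the next level whose sets cover $\{\theta \in \Theta_c : f_\theta(x) = y\}$. We call them the \emph{children} of $c$ for $(x,y)$.
\end{enumerate}
\end{definition}

The next proof is a weighted majority vote \cite{lw} in which voters split after mistakes, as in Auer and Long \cite{al}. Following Geneson, Li, and Tang \cite{glt}, we give the branch for a lie a different weight from the other branches. This makes the cost of a lie independent of $B$.

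\begin{theorem}\label{thm:vote}
If $F$ has a $(p,B)$-splitting system, then $\opt(F,\eta) \le \frac{5}{2}\, p \log_2(4B) + 5\eta$.
\end{theorem}

\begin{proof}
The learner keeps a finite list of weighted pieces, which initially consists of the root with weight $1$. On input $x$, a piece $c$ votes for the common value of $f_\theta(x)$ on $\Theta_c$ if there is one, and otherwise it abstains. The learner guesses a value with the greatest total weight of votes, or an arbitrary value if every piece abstains.

The list changes only after a mistake. Suppose that the revealed value is $y$. The pieces that voted for $y$ are left alone. Every other piece, say with weight $w$, stays in the list with weight $w/4$. If it abstained, then its children for $(x,y)$ are also added, each with weight $w/(4B)$. The pieces that voted for $y$ held at most half of the total weight, and at least half of the remaining weight is lost. So after $M$ mistakes the total weight is at most $(3/4)^M$.

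Let $f_{\theta^*}$ be a function with respect to which there are at most $\eta$ lies. We follow one piece whose set contains $\theta^*$, starting at the root. Consider a mistake in which this piece did not vote for $y$. If the round is a lie, we stay with the piece, and its weight is divided by $4$. Otherwise $f_{\theta^*}(x) = y$, so the piece must have abstained. We then move to a child whose set contains $\theta^*$, and the weight is divided by $4B$. This second case raises the level, so it occurs at most $p$ times. Therefore
\[(3/4)^M \ge (4B)^{-p}\, 4^{-\eta},\]
and the result follows from $\log_2(4/3) > 2/5$.
\end{proof}

As a first application, we obtain a bound that is finite but not explicit. It is not needed in the later sections. Recall that $\R_{\mathrm{an},\exp}$ is the real field together with the exponential function and all restricted analytic functions. Van den Dries and Miller \cite{vdm} proved that it admits analytic cell decomposition. In particular, every definable subset of $\R^a \times \R^p$ is a finite union of definable sets, called cells, whose nonempty fibers over $\R^a$ are connected analytic submanifolds of $\R^p$.

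\begin{theorem}\label{thm:finite}
Suppose that the map $(x,\theta) \mapsto f_\theta(x)$ on $\R^n \times \R^p$ is definable in $\R_{\mathrm{an},\exp}$ and analytic in $\theta$. Then $\opt(F) < \infty$.
\end{theorem}

\begin{proof}
Let $\mathcal{Z}_0 = \{\R^p\}$. Given a finite collection $\mathcal{Z}_i$ of cells, decompose the set $\{(t,x,y,\theta) : (t,\theta) \in Z,\ f_\theta(x) = y\}$ into cells for each $Z \in \mathcal{Z}_i$, and let $\mathcal{Z}_{i+1}$ consist of all the cells obtained. The pieces of level $i$ are the nonempty fibers in $\R^p$ of members of $\mathcal{Z}_i$ that have dimension at most $p-i$.

Suppose that $f_\theta(x)$ is not constant on a piece $c$ of level $i$. Then $c$ has positive dimension, so $i < p$. The set $\{\theta \in c : f_\theta(x) = y\}$ is a union of at most $|\mathcal{Z}_{i+1}|$ fibers of members of $\mathcal{Z}_{i+1}$. By the identity theorem none of these fibers is open in $c$, so they all have smaller dimension than $c$. Thus Theorem~\ref{thm:vote} applies with $B = \max_{i \le p} |\mathcal{Z}_i|$.
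\end{proof}

\section{Counting irreducible components}\label{s:count}

In the last proof, every level decomposes the cells of the previous level again, and we lose control of their complexity. In this section we use different pieces. We let the parameters be complex, and we take irreducible components of analytic sets. We then show that each component accounts for its own local minimum of one explicit function, and we count the local minima.

\subsection{Preliminaries}

We use the following standard facts about analytic subsets of an open set $\Omega \subseteq \C^p$ (see \cite{chirka, gr}). Dimensions of analytic sets are complex dimensions.

\begin{enumerate}
\item[(A1)] An analytic set is closed in $\Omega$, and it is the locally finite union of its irreducible components. A component $C$ meets the union of the other components in an analytic set of dimension less than $\dim C$. An analytic set of dimension $d$ is a countable union of complex submanifolds of dimension at most $d$.
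\item[(A2)] Let $C$ be irreducible, and let $h$ be holomorphic on $\Omega$ and not identically zero on $C$. Then $C \cap \{h = 0\}$ is empty or has pure dimension $\dim C - 1$. If $h$ is not constant on $C$, then $h : C \to \C$ is an open map.
\item[(A3)] The tangent cone of an irreducible set $C$ at $z \in C$ is the set of limits of sequences $\lambda_n(z_n - z)$ with $\lambda_n > 0$, $z_n \in C$, and $z_n \to z$. It is an algebraic set of dimension $\dim C$ that is closed under multiplication by complex scalars.
\end{enumerate}

Analytic functions $e_1, \dots, e_r : \R^N \to \R$ form a \emph{Pfaffian chain} of degree $\alpha \ge 1$ if every partial derivative of each $e_j$ is a polynomial of degree at most $\alpha$ in the coordinates and $e_1, \dots, e_j$. We use Khovanskii's theorem in the following slightly weakened form.

\begin{theorem}[\cite{khovanskii}; see also \cite{gv}]\label{thm:khov}
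Let $Q_1, \dots, Q_N$ be polynomials of degree at most $\beta$ in the coordinates of $\R^N$ and the members of a Pfaffian chain of length $r$ and degree $\alpha$. Then the system $Q_1 = \dots = Q_N = 0$ has at most $2^{r^2/2}(N(\alpha+\beta))^{N+r}$ solutions in $\R^N$ at which its Jacobian is nonsingular.
\end{theorem}

For the rest of this section, let $F$ have format $(p,q,D)$. Fix a finite restriction $F_0$, with inputs $X_0 \subseteq X$ and parameters $\Theta_0 \subseteq \R^p$. Choose $R > 0$ with $\|\theta\|_2 \le R/2$ for all $\theta \in \Theta_0$, and let
\[\Omega = \{u + \ii v \in \C^p : \|u\|_\infty < R,\ \|v\|_\infty < \delta\}.\]
We take $\delta > 0$ so small that every gate of every $x \in X_0$ extends holomorphically to $\Omega$, and that on $\Omega$ its argument $w$ satisfies
\[w \neq 0, \qquad |\Imag w| < \pi, \qquad \Real w > 0, \qquad \text{or} \qquad |\Imag (w^2)| < \pi,\]
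for a gate $1/w$, $e^w$, $\ln w$, or $\erf w$ respectively. This is possible by induction on the gates, since these are finitely many open conditions that hold on the compact real cube $[-R,R]^p$.

A \emph{test} is a holomorphic function on $\Omega$ that is obtained from one coordinate of $z \mapsto f_z(x)$, for some $x \in X_0$, by subtracting a real constant. Given tests $h_1, \dots, h_j$ with $j \le p$, we define sets $V_0, \dots, V_j$ as in the intersection algorithm of St\"uckrad and Vogel \cite{sv}. Let $V_0 = \Omega$. Let $V'_{i-1}$ be the union of the irreducible components of $V_{i-1}$ on which $h_i$ is not identically zero, and let
\[V_i = V'_{i-1} \cap \{h_i = 0\}.\]
By (A1) and (A2), each $V_i$ is an analytic set that is empty or has pure dimension $p-i$. Our goal is to bound the number of components of $V_j$ that meet $\Theta_0$, independently of $X_0$, $\Theta_0$, $R$, and $\delta$.

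\subsection{From components to local minima}

Identify $\C^p$ with $\R^{2p}$, with its real inner product. For $z = u + \ii v$ and $a \in \R^{2p}$, define
\[\varphi(z) = \frac{\|u\|_2^2}{R^2} + \frac{\|v\|_2^2}{\delta^2}, \qquad \varphi_a(z) = \varphi(z) + \langle a, z\rangle.\]
Let $A$ be an open ball around the origin such that $|\langle a,z\rangle| < 1/8$ for all $a \in A$ and $z \in \Omega$.

The next lemma is the reason for working over $\C$. Over $\R$, several cusps with a common tip can all have their minimum at that tip, for an open set of vectors $a$.

\begin{lem}\label{lem:min}
Let $C$ be an irreducible component of $V_j$ that meets $\Theta_0$. For almost every $a \in A$, the function $\varphi_a$ attains its minimum on $C$ at a unique point, and this point lies on no other component of $V_j$.
\end{lem}

\begin{proof}
The set $K = \{\varphi \le 1/2\}$ is a compact subset of $\Omega$. For $a \in A$ we have $\varphi_a < 3/8$ on $\Theta_0$ and $\varphi_a > 3/8$ on $\Omega \setminus K$. Hence $\mu(a) = \min_{z \in C} \varphi_a(z)$ is attained, and every minimizer lies in $K$. The function $\mu$ is a minimum of affine functions of $a$, so it is concave, and it is differentiable almost everywhere. Every minimizer is a supergradient of $\mu$ at $a$. So the minimizer is unique wherever $\mu$ is differentiable.

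Let $d = \dim C$. By (A1), the points of $C$ that lie on other components form a countable union of manifolds $S \subseteq C$, each of real dimension less than $2d$. Fix one such $S$. It suffices to show that the set of $a \in A$ that have a minimizer in $S$ has measure zero.

Suppose that $z \in S$ minimizes $\varphi_a$ on $C$, and let $\xi = \nabla\varphi(z) + a$ be the gradient of $\varphi_a$ at $z$. Then $\langle \xi, t\rangle \ge 0$ for every $t$ in the tangent cone of $C$ at $z$. By (A3) the cone is symmetric, so $\xi$ is orthogonal to it. The cone contains the tangent space of $S$, and its real span has dimension at least $2d$. Therefore $\xi$ lies in a proper subspace of the normal space of $S$ at $z$, and this subspace depends only on $z$.

Let $P$ be the set of pairs $(z,\xi)$ in the normal bundle of $S$ for which $a = \xi - \nabla\varphi(z)$ lies in $A$ and satisfies $\varphi_a(z) = \mu(a)$. This is a Borel set, since $\mu$ is continuous. We have shown that it meets each normal space in a null set, so it is null by Fubini's theorem. The normal bundle is a manifold of real dimension $2p$, so the smooth map $(z,\xi) \mapsto \xi - \nabla\varphi(z)$ sends $P$ to a null subset of $\R^{2p}$. This image contains every $a \in A$ that has a minimizer in $S$.
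\end{proof}

Let $V$ be closed in $\Omega$, let $\psi : \Omega \to \R$ be continuous, and let $U \subseteq \Omega$ be a closed ball. We say that $U$ is a \emph{well} of $\psi$ on $V$ if there is a point $z \in V \cap U$ with $\psi(z) < \psi(z')$ for all $z' \in V \cap \partial U$. Such a point lies in the interior of $U$.

We do not have convenient equations for $V_i$, because components were discarded in its construction. The next lemma replaces $V_i$ by a penalty term. The penalty is centered slightly away from zero, so that it also acts on the discarded components.

\begin{lem}\label{lem:penalty}
Let $1 \le i \le j$, and let $U_1, \dots, U_L$ be wells of $\psi$ on $V_i$. Then there exist $\varepsilon, \lambda > 0$ such that they are all wells of $\psi + \lambda|h_i - \varepsilon|^2$ on $V_{i-1}$.
\end{lem}

\begin{proof}
It suffices to show, for a single well $U$, that every sufficiently small $\varepsilon$ works with every $\lambda$ that is sufficiently large in terms of $\varepsilon$. Since $V_i \cap \partial U$ is compact, there are a point $z \in V_i \cap U$ and a number $c$ such that $\psi(z) < c$, and $\psi > c$ on $V_i \cap \partial U$.

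The point $z$ lies on a component of $V_{i-1}$ on which $h_i$ is not identically zero, and $h_i(z) = 0$. By (A2), $h_i$ is an open map on this component. So for every small $\varepsilon > 0$ there is a point $z_\varepsilon \in V_{i-1} \cap U$ with $h_i(z_\varepsilon) = \varepsilon$ and $\psi(z_\varepsilon) < c$. The new function is less than $c$ at $z_\varepsilon$, for every $\lambda$.

Now let $T = V_{i-1} \cap \partial U \cap \{\psi \le c\}$. The compact set $T \cap V'_{i-1}$ is disjoint from $V_i$, so $h_i$ has no zero on it. Hence $|h_i| \ge 2\varepsilon$ there when $\varepsilon$ is small. On $T \setminus V'_{i-1}$ we have $h_i = 0$. In both cases $|h_i - \varepsilon| \ge \varepsilon$. Since $\psi$ is bounded on $U$, the new function exceeds $c$ on $T$ when $\lambda$ is large. It also exceeds $c$ on the rest of $V_{i-1} \cap \partial U$, since $\psi$ does.
\end{proof}

\subsection{The main theorem}

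Let
\[B = 2^{25p^2q^2}(30pqD)^{9pq}.\]
To count critical points, we use Khovanskii's observation \cite{khovanskii} that the real and imaginary parts of $e^w$ are Pfaffian when $\Imag w$ is restricted to a bounded interval.

\begin{lem}\label{lem:critical}
Let $h_1, \dots, h_j$ be tests with $j \le p$. For all $a \in \R^{2p}$ and all real $\lambda_i, \varepsilon_i$, the function
\[\Phi = \varphi_a + \sum_{i=1}^j \lambda_i |h_i - \varepsilon_i|^2\]
has at most $B$ nondegenerate critical points in $\Omega$.
\end{lem}

\begin{proof}
The substitution $u_l = R\tanh s_l$ and $v_l = \delta \tanh s_{p+l}$ is a diffeomorphism from $\R^{2p}$ onto $\Omega$, so it preserves nondegenerate critical points. We build a Pfaffian chain in the variables $s$. It starts with the $2p$ functions $\tanh s_l$, which form a chain of degree $2$.

For each of the $j$ tests, we go through the gates of its input in order. For each gate we append some auxiliary functions, followed by the real and imaginary parts of the gate. Write the argument of the gate as $w = w_1 + \ii w_2$. Then $w_1$ and $w_2$ are polynomials of degree at most $D$ in earlier members of the chain.

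For a gate $1/w$ or $\ln w$, the auxiliary function is $\rho = 1/(w_1^2 + w_2^2)$. We have
\[d\rho = -2\rho^2(w_1\,dw_1 + w_2\,dw_2), \qquad d(1/w) = -\rho^2\, \overline{w}^{\,2}\,dw, \qquad d\ln w = \rho\, \overline{w}\,dw.\]
For a gate $e^w$ let $\omega = w$, and for a gate $\erf w$ let $\omega = -w^2$. Write $\omega = \omega_1 + \ii\omega_2$, so that $|\omega_2| < \pi$. The auxiliary functions are $E = e^{\omega_1}$, $\tau = \tan(\omega_2/2)$, and $\rho = 1/(1+\tau^2)$. We have
\[dE = E\,d\omega_1, \qquad d\tau = \tfrac{1}{2}(1+\tau^2)\,d\omega_2, \qquad d\rho = -\tau\rho\,d\omega_2,\]
and the differential of the gate is a constant multiple of $e^\omega\,dw = E\rho(1+\ii\tau)^2\,dw$.

In all cases we append at most five functions. The differential of each has the form $P_1\,dw_1 + P_2\,dw_2$, where $P_1$ and $P_2$ have degree at most $4$ in $w_1$, $w_2$, and the new functions up to and including that one. Suppose that the derivatives of the members that occur in $w_1$ and $w_2$ have degree at most $\alpha'$. Then the derivatives of the new members have degree at most $4D + (D - 1 + \alpha') \le \alpha' + 5D$. Gates of different tests do not depend on each other. So the whole chain has length $r \le 2p + 5pq \le 7pq$ and degree $\alpha \le 2 + 5qD \le 7qD$.

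The function $\Phi$ is a polynomial of degree at most $2D$ in the chain, so its $2p$ partial derivatives have degree at most $\beta = 2D - 1 + \alpha \le 8qD$. The result follows from Theorem~\ref{thm:khov} with $N = 2p$.
\end{proof}

We now combine the last three lemmas.

\begin{lem}\label{lem:components}
At most $B$ irreducible components of $V_j$ meet $\Theta_0$.
\end{lem}

\begin{proof}
Let $C_1, \dots, C_L$ be distinct components that meet $\Theta_0$. Choose $a \in A$ for which the conclusion of Lemma~\ref{lem:min} holds for all of them, and let $z_l$ be the minimizer on $C_l$. These points are distinct. The union of the components other than $C_l$ is closed and does not contain $z_l$. So there are disjoint closed balls $U_l \subseteq \Omega$ centered at the points $z_l$ with $V_j \cap U_l \subseteq C_l$. Since the minimizers are unique, these balls are wells of $\varphi_a$ on $V_j$.

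Apply Lemma~\ref{lem:penalty} for $i = j, j-1, \dots, 1$. We obtain a function $\Phi$ of the form in Lemma~\ref{lem:critical} for which $U_1, \dots, U_L$ are wells on $V_0 = \Omega$. They remain wells if we add a sufficiently small linear function to $\Phi$, and this only changes $a$. By Sard's theorem applied to $\nabla\Phi$, we can choose the linear function so that all critical points become nondegenerate. The minimum of $\Phi$ on each $U_l$ is attained in the interior, at a critical point. Thus $L \le B$ by Lemma~\ref{lem:critical}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $F$ has format $(p,q,D)$. Then every finite restriction of $F$ has a $(p,B)$-splitting system with $B = 2^{25p^2q^2}(30pqD)^{9pq}$, and
\[\opt(F,\eta) \le \tfrac{5}{2}\, p \log_2(4B) + 5\eta = O(p^3q^2 + p^2q\log D) + 5\eta.\]
\end{theorem}

\begin{proof}
Fix the finite restriction as above. A piece of level $j$ consists of tests $h_1, \dots, h_j$ together with an irreducible component $C$ of the corresponding set $V_j$ that meets $\Theta_0$. Its set is $C \cap \Theta_0$. The root is given by $C = \Omega$.

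Let $x \in X_0$, and suppose that $f_\theta(x)$ is not constant on $C \cap \Theta_0$. Then $C$ has more than one point, so $p - j = \dim C \ge 1$. Choose a coordinate of $f_z(x)$ that is not constant on $C$. Given $y \in \R^m$, let $h_{j+1}$ be this coordinate minus the corresponding coordinate of $y$. This test is not identically zero on $C$, so $V_{j+1}$ contains every $\theta \in C \cap \Theta_0$ with $f_\theta(x) = y$. As children we take all components of $V_{j+1}$ that meet $\Theta_0$. There are at most $B$ of them by Lemma~\ref{lem:components}.

The mistake bound now follows from Theorem~\ref{thm:vote} and Lemma~\ref{lem:restriction}.
\end{proof}

\section{Mistake bounds for neural networks}\label{s:networks}

In this section we apply Theorem~\ref{thm:main} to specific architectures. We then prove a lower bound for sigmoid networks, and we identify some activation functions for which no bound is possible.

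\subsection{Upper bounds}

The softplus, SiLU, and GELU activation functions are $\ln(1+e^z)$, $z/(1+e^{-z})$, and $\frac{z}{2}(1+\erf(z/\sqrt{2}))$ respectively.

\begin{cor}\label{cor:networks}
Let $F$ be a network with $p$ parameters and $k \ge 1$ neurons, where each neuron uses the sigmoid, tanh, softplus, SiLU, or GELU activation function. Then $\opt(F,\eta) \le O(p^3k^2) + 5\eta$.
\end{cor}

\begin{proof}
Each neuron needs at most two gates, using $\tanh z = 2/(1+e^{-2z}) - 1$. Its value is an affine function of a gate, which in the case of SiLU and GELU is multiplied by the argument of the neuron. By induction, the value of the $i^{\text{th}}$ neuron is a polynomial of degree at most $2i$ in the parameters and gates. So $F$ has format $(p, 2k, 2k+1)$.
\end{proof}

More generally, we can allow any program that does not branch.

\begin{cor}\label{cor:programs}
Suppose that for every $x$, the value $f_\theta(x)$ is computed from $\theta \in \R^p$ and real constants by a straight-line program with at most $t \ge 1$ operations among $+$, $-$, $\times$, $\div$, $\exp$, $\ln$, $\sqrt{\cdot}$, and $\erf$. Suppose that for all $\theta$, every divisor is nonzero and every argument of $\ln$ or $\sqrt{\cdot}$ is positive. Then $\opt(F,\eta) \le O(p^3t^2) + 5\eta$.
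\end{cor}

\begin{proof}
Write $w'/w = w' \cdot (1/w)$ and $\sqrt{w} = e^{(\ln w)/2}$. Each operation then adds at most two gates and at most doubles the degree. So $F$ has format $(p, 2t, 2^t)$.
\end{proof}

Corollary~\ref{cor:programs} covers transformers with bounded context length that use softmax attention, layer normalization with a positive stabilizing constant, and any of the activation functions in Corollary~\ref{cor:networks}. Here $t$ is the number of operations in one forward pass, and the output may be the whole vector of next-token probabilities.

\subsection{A lower bound for sigmoid networks}

Since $2p+1$ generic inputs determine a sigmoid network \cite{sontag}, one might expect a mistake bound that is linear in $p$. The next result rules this out. As in the VC dimension bound of Koiran and Sontag \cite{ks}, we store many bits in each weight. We cannot use approximate thresholds to read them, because the error in an exact output could reveal the whole weight. Instead we iterate a folding map, a device used by Telgarsky \cite{telgarsky} for depth separation, and we reveal its orbit backward.

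\begin{theorem}\label{thm:lower}
For all $p \ge k \ge 36$, there is a sigmoid network $F$ with at most $p$ parameters, at most $k$ neurons, and one output, such that $\opt(F) \ge \lfloor p/8 \rfloor \lfloor k/36 \rfloor$.
\end{theorem}

\begin{proof}
Let $n = \lfloor p/8 \rfloor$ and $L = \lfloor k/36 \rfloor$. The function $\sigma(z+1) - \sigma(z-1)$ is even, and it is larger at $0$ than at $1$. Let $T(z)$ be the affine function of it for which $T(0) = 2$ and $T(\pm 1) = -2$. By the intermediate value theorem, every point of $[-1,1]$ has two distinct preimages under $T$ in $[-1,1]$.

The input is a pair $(x,a)$ with $x \in \R^n$ and $a = (a_0, \dots, a_{L-1}) \in \R^L$. For $w \in \R^n$, let $z_0 = \langle w,x\rangle$ and $z_{j+1} = T(z_j)$, and define
\[f_w(x,a) = \sum_{j=0}^{L-1} \big(\sigma(z_j + 2 + a_j) - \sigma(z_j + 2)\big).\]
All of these functions belong to one network with four neurons for each $j$. The neurons for $j = 0$ have at most $n+2$ parameters each, the other neurons have at most $4$ each, and the output has $2L+1$. The total is at most $4n + 18L \le p$.

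When $a$ is the unit vector with $a_j = 1$, the output is $G(z_j)$, where $G(z) = \sigma(z+3) - \sigma(z+2)$. The function $G$ is injective on $[-1,1]$, since $\sigma$ is strictly concave on $[0,\infty)$.

The adversary treats each coordinate $i = 1, \dots, n$ in turn. It sets $\zeta_L = 0$. For $j = L-1, \dots, 0$, it presents the unit vectors $x$ and $a$ with $x_i = 1$ and $a_j = 1$. After the guess, it chooses a preimage $\zeta_j \in [-1,1]$ of $\zeta_{j+1}$ for which $G(\zeta_j)$ differs from the guess, and it reveals $G(\zeta_j)$. These answers are all consistent with $w_i = \zeta_0$. So the learner makes $nL$ mistakes.
\end{proof}

\subsection{Activation functions with no finite mistake bound}

The softsign function is $z/(1+|z|)$. The ELU function equals $z$ for $z \ge 0$ and $e^z - 1$ for $z < 0$. Both are strictly increasing and continuously differentiable, and softsign has the same general shape as tanh. Nevertheless, the binary search that is used for ReLU networks in \cite{damm, glt} applies to both.

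\begin{theorem}
Let $F$ be a network with one input, one output, and one hidden layer. If this layer has four softsign neurons, three ELU neurons, or one sine neuron, then $\opt(F) = \infty$.
\end{theorem}

\begin{proof}
First let $\sigma$ be softsign, and define
\[g(x) = \sigma(x-1) + \sigma(x-2) - \tfrac{2}{3}\,\sigma\!\left(\tfrac{2x-3}{3}\right) - 2\sigma(2x-3).\]
For $x \ge 2$, we have
\[g(x) = \left(1 - \tfrac{1}{x}\right) + \left(1 - \tfrac{1}{x-1}\right) - \left(\tfrac{2}{3} - \tfrac{1}{x}\right) - \left(2 - \tfrac{1}{x-1}\right) = -\tfrac{2}{3}.\]
Since $g(3-x) = -g(x)$, we also have $g(x) = 2/3$ for $x \le 1$. Next let $\sigma$ be ELU, and define
\[g(x) = (e+1)\sigma(x+1) - e\,\sigma(x) - \sigma(x+2).\]
This equals $e-1$ for $x \ge 0$, and it equals $0$ for $x \le -2$.

In both cases, $F$ contains $x \mapsto g(\lambda(x-c))$ for all real $\lambda$ and $c$. On a finite set that avoids $c$, this function takes one fixed value to the left of $c$ and another to the right, provided that $\lambda$ is large. The adversary repeatedly presents the midpoint of the interval of possible values of $c$, and it reveals one of the two values that the learner did not guess. This forces any desired number of mistakes.

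Finally, a sine neuron computes $\cos(\theta x)$. Let $\theta = 1 + 2\pi N$ with $N \in \{0, \dots, 2^L - 1\}$. The output on $x = 2^{-j}$ depends only on the lowest $j$ binary digits of $N$. It is nonzero because $\pi$ is irrational, and changing the highest of these digits changes its sign. So the inputs $2^{-1}, \dots, 2^{-L}$ force $L$ mistakes, for every $L$.
\end{proof}

\section{The eluder dimension}\label{s:eluder}

A learner that chooses its own inputs in order to collect rewards is governed by a different parameter. Following Wen and Van Roy \cite{wvr}, let $\edim(F)$ be the greatest length of a sequence $x_1, x_2, \dots$ such that for each $t$, two functions in $F$ agree on $x_1, \dots, x_{t-1}$ and differ on $x_t$. This is the exact version of the eluder dimension of Russo and Van Roy \cite{rvr}. Wen and Van Roy used it to bound the number of suboptimal episodes in deterministic reinforcement learning, when the optimal action-value function lies in $F$.

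\begin{theorem}\label{thm:eluder}
If $F$ has format $(p,q,D)$, then $\edim(F) \le 2^{O(p^3q^2 + p^2q\log D)}$. In particular, the networks in Corollary~\ref{cor:networks} have $\edim(F) \le 2^{O(p^3k^2)}$.
\end{theorem}

\begin{proof}
For $\vartheta = (\theta,\theta')$, let $g_\vartheta = f_\theta - f_{\theta'}$. These functions form a family with format $(2p,2q,D)$. Consider inputs $x_1, \dots, x_L$ and parameters $\vartheta_1, \dots, \vartheta_L$ such that $g_{\vartheta_t}$ vanishes on $x_1, \dots, x_{t-1}$ but not on $x_t$. By Theorem~\ref{thm:main}, the restriction to these inputs and parameters has a $(2p,B)$-splitting system with $\log B = O(p^2q^2 + pq\log D)$.

We maintain a list of pieces, starting with the root. Before step $t$, their sets cover all $\vartheta$ in the restriction for which $g_\vartheta$ vanishes on $x_1, \dots, x_{t-1}$. In step $t$, choose a piece $c$ in the list whose set contains $\vartheta_t$. If $g_\vartheta(x_t)$ is constant on $\Theta_c$, then the constant is nonzero, and we delete $c$. Otherwise we replace $c$ by its children for $(x_t,0)$. Either way, the covering property is preserved.

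Give a piece of level $i$ the value $(B+1)^{2p-i}$. Each step lowers the total value of the list by at least $1$, so $L \le (B+1)^{2p}$.
\end{proof}

Unlike the mistake bound, the eluder dimension is not polynomial.

\begin{theorem}
For every positive integer $n$, there is a sigmoid network $F$ with $O(n)$ parameters and $\edim(F) \ge 2^n$.
\end{theorem}

\begin{proof}
For $s,x \in \{-1,1\}^n$, the neuron $c = \sigma(\langle s,x\rangle)$ takes one of $n+1$ values $c_0 < \dots < c_n$, and it equals $c_n$ only when $x = s$. Choose numbers $b_0 < c_0 < b_1 < c_1 < \dots < b_n < c_n$, and add the $n+1$ neurons $\sigma(\lambda(c - b_j))$. As $\lambda \to \infty$, the matrix with entries $\sigma(\lambda(c_i - b_j))$ tends to a triangular matrix with ones on the diagonal. So it is invertible for large $\lambda$, and some linear combination of these neurons equals $1$ at $x = s$ and $0$ on the rest of the cube. The zero function also lies in $F$. Therefore any ordering of the cube is a sequence of the required kind.
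\end{proof}

\section{Conclusion}\label{s:conclusion}

Corollary~\ref{cor:networks} and Theorem~\ref{thm:lower} show that the worst-case mistake bound for sigmoid networks is polynomial, but they do not determine its order. It lies between $\Omega(pk)$ and $O(p^3k^2)$. A factor of $p^2k^2$ in the upper bound comes from Khovanskii's theorem, just as in the VC dimension bound of \cite{km}. The remaining factor of $p$ comes from applying that theorem once for each dimension.

\begin{problem}
Does every sigmoid network satisfy $\opt(F) = O(p^2k^2)$? Is the true order $pk$, up to logarithmic factors?
\end{problem}

Our learner is not efficient, and we have made no claim about its running time. Our lower bound uses networks whose depth grows with $k$. Both points suggest a closer look at shallow networks.

\begin{problem}
What is the optimal mistake bound for sigmoid networks with one hidden layer?
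\end{problem}

We have also relied on exact feedback. With unbounded weights this cannot simply be dropped, because after rounding, a single steep sigmoid neuron behaves like a threshold.

\begin{problem}
Fix a sigmoid network with bounded weights and inputs, and count a guess as a mistake only when its error exceeds $\varepsilon$. Is there a constant $c$ such that feedback of accuracy $\varepsilon^c$ allows a mistake bound that is polynomial in $p$ and independent of $\varepsilon \in (0,1/2)$?
\end{problem}

\begin{thebibliography}{99}

\bibitem{angluin} D. Angluin. Queries and concept learning. \emph{Machine Learning} 2 (1988).

\bibitem{al} P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning} 36 (1999).

\bibitem{chirka} E. M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.

\bibitem{dmm} A. Daniely, I. Mehalel, and E. Mossel. Online learning of neural networks. arXiv preprint, 2025.

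\bibitem{dsbs} A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{Journal of Machine Learning Research} 16 (2015).

\bibitem{damm} I. Doron-Arad, I. Mehalel, and E. Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.

\bibitem{vdm} L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. \emph{Israel Journal of Mathematics} 85 (1994).

\bibitem{fhmm} Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. \emph{COLT}, 2023.

\bibitem{gv} A. Gabrielov and N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}. Kluwer, 2004.

\bibitem{glt} J. Geneson, M. Li, and L. Tang. Mistake-bounded online learning with operation caps. arXiv preprint, 2025.

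\bibitem{gr} H. Grauert and R. Remmert. \emph{Coherent Analytic Sheaves}. Springer, 1984.

\bibitem{km} M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{Journal of Computer and System Sciences} 54 (1997).

\bibitem{khovanskii} A. G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.

\bibitem{ks} P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. \emph{Journal of Computer and System Sciences} 54 (1997).

\bibitem{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2 (1988).

\bibitem{lw} N. Littlestone and M. K. Warmuth. The weighted majority algorithm. \emph{Information and Computation} 108 (1994).

\bibitem{ms} A. Macintyre and E. D. Sontag. Finiteness results for sigmoidal ``neural'' networks. \emph{STOC}, 1993.

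\bibitem{rst} A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research} 16 (2015).

\bibitem{rvr} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem{sontag} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science} 12 (2002).

\bibitem{sv} J. St\"uckrad and W. Vogel. An algebraic approach to the intersection theory. \emph{Queen's Papers in Pure and Applied Mathematics} 61 (1982).

\bibitem{telgarsky} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.

\bibitem{tougeron} J.-C. Tougeron. Alg\`ebres analytiques topologiquement noeth\'eriennes. Th\'eorie de Khovanskii. \emph{Annales de l'Institut Fourier} 41 (1991).

\bibitem{wvr} Z. Wen and B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. \emph{Mathematics of Operations Research} 42 (2017).

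\end{thebibliography}

\end{document}
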